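\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{{\cal B}}
\newcommand{\Nor}{{\cal N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\centerline{\bf \Large On the existence of efficient estimators in sparse regression}

\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf MSC 2020 subject classifications:} Primary 62J07; secondary 62C20, 62F12.\\
{\bf Keywords and phrases:} asymptotic linearity, convolution theorem, Cram\'er--Rao bound, debiased Lasso, minimax risk, non-convex model.

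{\bf Abstract.} We study the estimation of $\beta_1^0$ in the Gaussian linear model $Y=X\beta^0+\epsilon$, where $\beta^0$ lies in a star-shaped, possibly non-convex, set $\B$. We prove that an efficient, asymptotically normal estimator exists as soon as the minimax risk changes little when $\B$ is replaced by $\B+\B$. The underlying inequality is non-asymptotic and holds for every design. For sparse models and Gaussian design with covariance $\Sigma=\Theta^{-1}$, the condition can fail at only a bounded number of dyadic sparsity levels. Hence, once only the order of the sparsity $s$ is specified, an asymptotically linear efficient estimator exists for every $\Sigma$ with $\Theta_{1,1}={\cal O}(1)$. No sparsity of $\Theta$ and no eigenvalue condition is needed. The efficient variance is a Cram\'er--Rao bound over the directions that a prior on the model can hide. We need $s=o(n/\log p)$ if $\Sigma$ is known. Under exact sparsity with $s=o(\sqrt n/\log p)$, the same variance is reached without knowing $\Sigma$.

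\section{Introduction}\label{intro}

Consider the linear model
$$Y=X\beta^0+\epsilon ,$$
with an $n\times p$ design $X$ and noise $\epsilon\sim\Nor(0,I_n)$ independent of $X$. The target is $\beta_1^0$, and $\beta^0$ is known to lie in a set $\B\subset\R^p$. Our main examples are the sparse models
$$\B_r(s):=\{b\in\R^p:\ \|b\|_r^r\le s^{1-r/2}\},\qquad 0\le r\le 1,\quad s\ge1,$$
where $\|b\|_0^0$ counts the non-zero entries. From Section \ref{known} on, the rows of $X$ are i.i.d.\ $\Nor(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and inverse $\Theta$, whose first column is $\Theta_1$.

The standard debiased Lasso has asymptotic variance $\Theta_{1,1}$. \citet{vdG} discovered that one can do better when $\Theta_1$ is not sparse, and she proved efficiency for some specially constructed $\Sigma$. She also formulated the general problem: given a sparse model, find a regular estimator that attains the efficiency bound, for all covariance matrices. Before one can ask for the value of such a bound there is a question of existence. The model is not convex and changes with $n$. It is not clear that a minimax estimator can be asymptotically normal, or that one estimator can be optimal for different loss functions.

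We answer this question by a principle which uses neither sparsity nor any property of the design. Define the minimax risk
$$R(\B):=\inf_T\sup_{\beta^0\in\B}\ n\,\EE_{\beta^0}(T-\beta_1^0)^2 .$$
Call $\B$ star-shaped if $t\B\subset\B$ for $0\le t\le1$. Theorem \ref{doubling} says that if $\B$ is star-shaped and $R(\B+\B)<R(\B)+\delta$, then some estimator satisfies
$$\sup_{\beta^0\in\B}\EE_{\beta^0}\Bigl(\sqrt n(\hat b_1-\beta_1^0)-w(X)^T\epsilon\Bigr)^2\le36\,\delta ,\qquad \EE\|w(X)\|_2^2\le R(\B).$$
Its error is thus, up to a small remainder, one fixed linear function of the noise.

The risk increases with the model, and in sparse models it stays below $\Theta_{1,1}+o(1)$. So $\delta$ is small at almost all dyadic levels of sparsity. This leads to efficient estimators in all the models $\B_r$ and for all covariance matrices admitted by \citet{vdG}. The Cram\'er--Rao bound that she considered has to be corrected, however. Its directions must be replaced by a larger class, which we call hidden directions.

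\subsection{The debiased Lasso and earlier work}

Debiasing goes back to \citet{ZZ}, \citet{vdGBRD} and \citet{JM14}. For known $\Sigma$, \citet{JM18} and \citet{BZ} obtain asymptotic normality for sparsity nearly of order $n$. For unknown $\Sigma$, \citet{CG} show that the parametric rate in general requires $s={\cal O}(\sqrt n/\log p)$.

The variance $\Theta_{1,1}$ is known to be optimal when $\Theta_1$ is itself a direction in the model \citep{vdGBRD,JvdG}. The improvement in \citet{vdG} rests on an ``eligible pair'', which is a sparse approximation of $\Theta_1$ together with a tolerance $\lambda^\sharp$. It is shown there to be efficient when the approximation is again a direction in the model. \citet{BZ} observe that such an estimator cannot be regular along $\Theta_1$. Theorem \ref{duality} below says exactly when the model forces the variance up to $\Theta_{1,1}$.

For convex models, linear functionals are well understood through the modulus of continuity, and affine estimators are nearly minimax \citep{IK,Donoho,AKK}. For non-convex models affine estimators can be very poor \citep{CL}. The sparse case has been studied at the level of rates by \citet{CCT} and \citet{XH25,XH26}. We do not know of an earlier general existence theorem for efficient estimators in non-convex models.

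Our proof borrows the averaging over translations from the Hunt--Stein theorem \citep{LR}. A sparse model is not a group and has no invariant measure. The new point is that the least favourable prior can play this role. We also use the identity of \citet{Brown} between posterior means and the score of the marginal density, and cross-fitting in the form used by \citet{vdG}.

\subsection{Asymptotic efficiency}

We use the notions of \citet{H70,H72}, uniformly over the model.

\begin{definition}\label{eff}
An estimator $\hat b_1$ is efficient over $\B$ with (non-random) variance $V$ if the following hold.

(i) $\sqrt{n/V}(\hat b_1-\beta_1^0)\to\Nor(0,1)$ in distribution, uniformly over $\B$.

(ii) For every estimator $T$ and every bounded even loss $\ell$, non-decreasing on $[0,\infty)$,
$$\liminf_n\sup_{\beta^0\in\B}\EE_{\beta^0}\ell\bigl(\sqrt{n/V}(T-\beta_1^0)\bigr)\ge\int\ell\,d\Phi .$$
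(iii) If $\sqrt{n/V}(T-\beta_1^0)$ converges uniformly over $\B$ to a law, this law is the convolution of $\Nor(0,1)$ with a probability measure.

(iv) Every confidence interval with uniform asymptotic level $1-\alpha$ has maximal expected length at least $(2+o(1))\Phi^{-1}(1-\alpha/2)\sqrt{V/n}$.
\end{definition}

Property (i) implies regularity at every point of $\B$ in the sense of \citet{vdG}.

\subsection{Notation}

All quantities may depend on $n$, which we take to be even. We put $\|b\|_\Sigma^2:=b^T\Sigma b$ and write ${\rm e}_1$ for the first unit vector. The symbols $o_\PP(1)$ and $o_2(1)$ denote remainders that tend to zero in probability and in mean square, uniformly over the model at hand. The two halves of the sample carry the indices $I$ and $II$. The letters $C$ and $c$ denote positive constants. Numbered statements of \citet{vdG} refer to the version of August 2018.

\subsection{Organization of the paper}

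Section \ref{doublingsec} contains the doubling inequality. Section \ref{known} treats Gaussian design with known $\Sigma$. Section \ref{hidden} identifies the efficient variance as a Cram\'er--Rao bound and gives an example. Section \ref{unknown} treats unknown $\Sigma$, and Section \ref{conclusion} concludes. The proofs are in Section \ref{proofs}. They rely on the standard facts listed in Section \ref{facts}.

\section{Doubling the model}\label{doublingsec}

In this section $X$ has an arbitrary known distribution. Fixed design is included, with no condition on the rank. A subscript $\pi$ indicates that $\beta^0$ is drawn from the prior $\pi$, independently of $(X,\epsilon)$.

\begin{theorem}\label{doubling}
Let $\B$ be star-shaped and suppose that $R(\B+\B)<R(\B)+\delta<\infty$. Then there are an estimator $\hat b_1$, a vector $w=w(X)\in\R^n$ and a finitely supported prior $\pi$ on $\B$ such that
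\begin{align}
&\sup_{\beta^0\in\B}\EE_{\beta^0}\bigl(\sqrt n(\hat b_1-\beta_1^0)-w^T\epsilon\bigr)^2\le36\,\delta,\label{a}\\
&R(\B)-26\,\delta\le\EE\|w\|_2^2\le R(\B),\label{b}\\
&\EE_\pi\bigl(\EE_\pi[w^T\epsilon\mid X,Y]\bigr)^2\le25\,\delta .\label{c}
\end{align}
\end{theorem}

The estimator is simple to describe. Take a nearly minimax estimator $T_2$ for the doubled model and a nearly least favourable prior $\pi$ for the original one, and put
\begin{equation}\label{estimator}
\hat b_1:=\int\bigl(T_2(X,Y+Xb)-b_1\bigr)\,d\pi(b).
\end{equation}
Inequality (\ref{c}) says that under $\pi$ the data reveal almost nothing about the leading error term. This is the source of all our lower bounds.

\begin{proposition}\label{optimal}
In Theorem \ref{doubling}, suppose that $\delta=o(R(\B))$ and that $\|w\|_2^2/R(\B)\to1$ in probability. Then $\hat b_1$ is efficient over $\B$ with variance $R(\B)$.
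\end{proposition}

For fixed design the second assumption follows from (\ref{b}), which gives the next result.

\begin{corollary}\label{fixed}
Take any sequence of fixed design matrices and star-shaped models with $0<R(\B)<\infty$. If $R(\B+\B)/R(\B)\to1$, then an efficient estimator exists, and its variance is $R(\B)$.
\end{corollary}

The risk $R(\B)$ need not be bounded here, so the corollary is not restricted to the parametric rate.

\begin{remark}\rm
The set $\B+\B$ is usually a model of the same kind as $\B$. This is so for sparse and group-sparse vectors, for signals with few jumps, for sparse expansions in a redundant dictionary and for matrices of low rank. The proof also applies unchanged to any linear functional of $\beta^0$.
\end{remark}

\begin{remark}\rm
Some condition is needed. The star-shaped model $\{\tau{\rm e}_1:|\tau|\le n^{-1/2}\}$, with $\|X{\rm e}_1\|_2^2=n$, is the problem of a bounded normal mean. In it, properties (i) and (ii) of Definition \ref{eff} are incompatible.
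\end{remark}

\section{The case $\Sigma$ known}\label{known}

From now on the rows of $X$ are i.i.d.\ $\Nor(0,\Sigma)$, and the only requirement on the correlation matrix $\Sigma$ is
$$\Theta_{1,1}={\cal O}(1).$$
This is weaker than the lower bound on the smallest eigenvalue assumed by \citet{vdG}. The largest eigenvalue is unrestricted.

\begin{condition}\label{cond}
The model $\B$ is star-shaped and contains $\pm{\rm e}_1$. There is an estimator $\hat\beta$, based on $n/2$ observations, with $\|\hat\beta-\beta^0\|_\Sigma=o_2(1)$.
\end{condition}

Let $\hat\beta_I$ and $\hat\beta_{II}$ be this estimator computed on the two halves. For non-random $u\in\R^p$, let $D(u)$ be the average of
$$u^T\Sigma\hat\beta_{II}+2u^TX_I^T(Y_I-X_I\hat\beta_{II})/n$$
and of the same expression with the halves exchanged. Thus $D(\Theta_1)$ is the usual cross-fitted debiased estimator of $\beta_1^0$.

\begin{lemma}\label{pilot}
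a) If $s=o(n/\log p)$, then $\B_r(s)$ satisfies Condition \ref{cond}.\\
b) Under Condition \ref{cond}, whenever $\|u\|_\Sigma={\cal O}(1)$,
\begin{equation}\label{Du}
\sqrt n\bigl(D(u)-u^T\Sigma\beta^0\bigr)=u^TX^T\epsilon/\sqrt n+o_2(1).
\end{equation}
Moreover $1-o(1)\le R(\B)\le\Theta_{1,1}+o(1)$.
\end{lemma}

The vector $w(X)$ of Theorem \ref{doubling} could a priori be a complicated function of the design. We show that it is asymptotically linear in $X$. The efficient estimator therefore has the same expansion as a debiased Lasso with a non-random direction.

\begin{theorem}\label{main}
Assume Condition \ref{cond} and $R(\B+\B)-R(\B)\to0$. Then there are a non-random $\Theta_1^\sharp\in\R^p$ and an estimator $\hat b_1$ with
\begin{equation}\label{linear}
\sqrt n(\hat b_1-\beta_1^0)=\Theta_1^{\sharp T}X^T\epsilon/\sqrt n+o_2(1).
\end{equation}
This estimator is efficient over $\B$ with variance
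$$V:=\Theta_1^{\sharp T}\Sigma\Theta_1^\sharp=R(\B)+o(1).$$
\end{theorem}

We have $\B_r(s)+\B_r(s)\subset\B_r(4s)$. By Lemma \ref{pilot}, in the range $s=o(n/\log p)$ the increasing sequence $R(\B_r(4^j))$ has at most $(\Theta_{1,1}+o(1))/\delta$ increments larger than $\delta$. As a result the doubling condition disappears when only the order of $s$ is fixed.

\begin{corollary}\label{all}
Let $0\le r\le1$ and $s=o(n/\log p)$.

a) For every sequence $K_n\to\infty$, however slow, there is $\bar s\in[s,K_ns]$ such that the conclusions of Theorem \ref{main} hold for $\B_r(\bar s)$.

b) Suppose that $\lim_nR(\B_r(ks))$ exists for each $k\in\mathbb N$, which can always be arranged by passing to a subsequence. Put
$$V^*:=\lim_{k\to\infty}\lim_{n\to\infty}R(\B_r(ks)).$$
Then there is one estimator that satisfies (\ref{linear}) on every $\B_r(ks)$ and has asymptotic variance $V^*$. If $\sqrt n(T-\beta_1^0)$ converges to a law uniformly over each $\B_r(ks)$, then this law is a convolution with $\Nor(0,V^*)$.
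\end{corollary}

\section{Hidden directions and the Cram\'er--Rao bound}\label{hidden}

For a prior $\pi$ on $\B$, let $\PP_\pi^h$ be the law of $(X,Y)$ when $\beta^0=b+h/\sqrt n$ with $b\sim\pi$.

\begin{definition}
Let $h,u\in\R^p$ be non-random, with $\|h\|_\Sigma+\|u\|_\Sigma={\cal O}(1)$.

The direction $h$ is hidden if the total variation distance between $\PP_\pi^h$ and $\PP_\pi^0$ tends to zero for some sequence of priors $\pi$ on $\B$.

The direction $u$ is correctable if $({\rm e}_1-\Sigma u)^T\beta^0$ can be estimated with error $o_\PP(1)/\sqrt n$, uniformly over $\B$.
\end{definition}

A direction along which the model contains increasingly long segments is hidden: take $\pi$ uniform on such a segment. A correctable $u$ yields an estimator of $\beta_1^0$ with variance $u^T\Sigma u$, by adding the correction to $D(u)$. The eligible pairs in Theorem 2.1 of \citet{vdG} give correctable directions for which the plug-in Lasso serves as the correction. So the two definitions extend the two sides of her analysis. With these extensions the two sides always meet.

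\begin{theorem}\label{duality}
Under the conditions of Theorem \ref{main}, every hidden $h$ and every correctable $u$ satisfy $h_1=u^T\Sigma h+o(1)$. The direction $\Theta_1^\sharp$ is both hidden and correctable. Consequently, up to $o(1)$ terms,
$$\max_{h\ {\rm hidden}}\ \frac{h_1^2}{h^T\Sigma h}\ =\ V\ =\ \min_{u\ {\rm correctable}}\ u^T\Sigma u ,$$
where the maximum is over sequences with $\|h\|_\Sigma$ bounded away from zero. Both extrema are attained at $\Theta_1^\sharp$. In particular, $D(\Theta_1)$ is efficient if and only if $\Theta_1$ is hidden.
\end{theorem}

Hidden directions can be far from sparse, and they cannot be read off from small submodels.

\begin{example}\label{factor}\rm
Let $f,z_1,\ldots,z_p$ be independent standard normal variables. Let the covariates follow the one-factor model
$${\bf x}_1=(f+z_1)/\sqrt2,\qquad {\bf x}_j=\kappa f+\sqrt{1-\kappa^2}\,z_j\quad(j\ge2),$$
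with $0<\kappa\le1/\sqrt2$. The smallest eigenvalue of $\Sigma$ is at least $1/2$. Take $\B=\B_0(s)$ with integer $s\ge2$, $s=o(\sqrt n/\log p)$ and $p\ge n^2$.

If $\kappa s\sqrt{\log p}\to0$, then Theorem 2.1 and Example 2.1 of \citet{vdG} apply with $\gamma^\sharp=0$ and $\lambda^\sharp=\kappa$. They give an estimator with variance $1$.

If $\kappa s\sqrt{\log p}\to\infty$, we show in Section \ref{proofs} that $R(\B)$ and $R(\B+\B)$ both tend to $2$. So $V\to2$, and her condition $\lambda^\sharp s\sqrt{\log p}\to0$ is of the right order, including the logarithm.

Now take $\kappa=1/(s\log^{1/4}p)$. Regressing ${\bf x}_1$ on $m$ other variables explains at most $m\kappa^2$ of its variance. Every submodel with ${\cal O}(s)$ variables, or even with ${\cal O}(s^2)$ variables, therefore has least squares variance $1+o(1)$. The Cram\'er--Rao bound over model directions in Proposition 1.1 of \citet{vdG} is $1+o(1)$ as well. Yet no estimator improves on the variance $2$ uniformly over $\B$.
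\end{example}

\section{The case $\Sigma$ unknown}\label{unknown}

Theorem \ref{doubling} holds for every fixed design, so we may apply it to the observed matrix $X$. Write $R_X$ for the minimax risk with this fixed design. Apply the theorem to $\B_0(s)$ with
$$\delta_X:=R_X(\B_0(2s))-R_X(\B_0(s))+1/n ,$$
and call the resulting estimator and vector $\hat b_1^X$ and $w_X$. If $R_X(\B_0(2s))=\infty$, set both to zero.\footnote{The choices can be made universally measurable in $X$ by the Jankov--von Neumann theorem. Indeed, functions of $Y$ form a Polish space under convergence in measure, the maximal risk is jointly lower semicontinuous in the estimator and in $X$, and the Bayes risk of a finite prior is continuous.} The construction uses $s$, but nothing about $\Sigma$.

\begin{theorem}\label{adaptive}
Let $p\ge n$, let $s=o(\sqrt n/\log p)$ be an integer, and suppose that $R(\B_0(8s))-R(\B_0(s))\to0$. Let $\Theta_1^\sharp$ and $V$ be given by Theorem \ref{main} for $\B_0(s)$. Then, uniformly over $\B_0(s)$,
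$$\sqrt n(\hat b_1^X-\beta_1^0)=\Theta_1^{\sharp T}X^T\epsilon/\sqrt n+o_\PP(1),\qquad \|w_X\|_2^2=V+o_\PP(1).$$
Thus $\hat b_1^X$ is efficient even among estimators that know $\Sigma$.
\end{theorem}

\citet{vdG} left open whether asymptotically linear estimators exist for unknown $\Sigma$ when $\Theta_1$ has no sparse approximation. Theorem \ref{adaptive} gives one that is also efficient. As in Corollary \ref{all}, the condition on $R$ holds after enlarging $s$ by an arbitrarily slowly growing factor.

\begin{remark}\rm
The level can be chosen from the design. Suppose that $K_n\to\infty$ and $K_ns=o(\sqrt n/\log p)$. Step 3 of the proof, with $F=0$, gives $R_X(\B_0(2K_ns))\le\Theta_{1,1}+o_\PP(1)$ without any doubling condition. Among the levels $2^js\le K_ns$, take the one with the smallest $\delta_X$. Then $\delta_X\to0$ in probability, so the estimator studentized by $\|w_X\|_2$ is asymptotically standard normal.
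\end{remark}

\section{Conclusion}\label{conclusion}

In the Gaussian linear model, efficient estimators exist whenever the minimax risk is insensitive to doubling a star-shaped parameter set. Convexity is not needed. For sparse models this covers every covariance matrix with bounded $\Theta_{1,1}$, once only the order of the sparsity is specified. The efficient estimator is asymptotically linear, and its variance is the Cram\'er--Rao bound over hidden directions.

These are existence and structure theorems. The bound is variational, and we do not claim that (\ref{estimator}) can be computed in polynomial time. It remains open for which models and covariance matrices the efficient variance can be reached by a fast algorithm.

\section{Proofs}\label{proofs}

\subsection{Proofs for Section \ref{doublingsec}}

We use the minimax theorem: $R(\B)$ is the supremum of the Bayes risks of finitely supported priors. To recall why, let $R'$ exceed this supremum. For each finite subset of $\B$ containing $0$, a separating hyperplane argument gives an estimator with risk at most $R'$ on that subset. These estimators form a convex, bounded subset of $L_2(\PP_0)$. The subset is closed by Fatou's lemma, as all the laws are equivalent. It is therefore weakly compact, and all such subsets have a common point.

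{\bf Proof of Theorem \ref{doubling}.} Write $R=R(\B)$. We regard the error of an estimator $T$ at the parameter $\beta$,
$$e_T(\beta):=\sqrt n\bigl(T(X,X\beta+\epsilon)-\beta_1\bigr),$$
as an element of the Hilbert space of square integrable functions of $(X,\epsilon)$. Its norm is denoted by $\|\cdot\|$.

Choose $T_2$ whose error $e_2$ satisfies $\|e_2(\beta)\|^2\le R+\delta$ on $\B+\B$. Choose $\pi$ on $\B$ with Bayes risk $R_\pi\ge R-\delta$, and let $e_0$ be the error of the posterior mean. Since $\EE_\pi[e_0\mid X,Y]=0$, every estimator $T$ satisfies
\begin{equation}\label{pyth}
\int\|e_T(b)-e_0(b)\|^2d\pi(b)=\int\|e_T(b)\|^2d\pi(b)-R_\pi .
\end{equation}

{\it Step 1: the error hardly depends on the parameter.} Fix $\beta\in\B$. The estimator $T_2(X,Y+X\beta)-\beta_1$ has error $e_2(b+\beta)$ at $b$. So (\ref{pyth}) gives
\begin{equation}\label{key}
\int\|e_2(b+\beta)-e_0(b)\|^2d\pi(b)\le2\delta\qquad\text{for all }\beta\in\B .
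\end{equation}
The estimator (\ref{estimator}) has error $\hat e(\beta)=\int e_2(b+\beta)\,d\pi(b)$. Put $\bar e:=\int e_0(b)\,d\pi(b)$. By Jensen's inequality, for all $\beta\in\B$,
\begin{equation}\label{equiv}
\|\hat e(\beta)-\bar e\|^2\le2\delta,\qquad\|\hat e(\beta)\|^2\le R+\delta .
\end{equation}
Next integrate (\ref{key}) over $\beta\sim\pi$. As $e_2(b+\beta)$ is symmetric in $b$ and $\beta$, the triangle inequality gives $\iint\|e_0(b)-e_0(\beta)\|^2d\pi\,d\pi\le8\delta$. Hence
\begin{equation}\label{var}
\int\|e_0(b)-\bar e\|^2d\pi(b)\le4\delta,\qquad R-5\delta\le\|\bar e\|^2\le R .
\end{equation}

{\it Step 2: the error is nearly linear in the noise.} Expand in Hermite polynomials of $\epsilon$, conditionally on $X$. Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ be the projections on degree $0$, degree $1$ and degree at least $2$. We have $\Pi_0\bar e=\EE_\pi[e_0\mid X]=0$. Define
\begin{equation}\label{wdef}
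w:=\EE[\epsilon\,\bar e\mid X],\qquad\text{so that }\ \Pi_1\bar e=w^T\epsilon .
\end{equation}
With $\epsilon'$ an independent copy of $\epsilon$, consider the estimator
$$2\,\EE_{\epsilon'}\,\hat b_1\bigl(X,\ Y/2+\sqrt3\,\epsilon'/2\bigr).$$
Its error at $\beta$ is $2\M\hat e(\beta/2)$, where $\M$ is the Mehler operator (F1) acting on $\epsilon$. Since $\beta/2\in\B$, (\ref{equiv}) gives $\|\Pi_0\hat e(\beta/2)\|^2\le2\delta$. The risk at $\beta$ is therefore at most
$$\|\hat e(\beta/2)\|^2+3\|\Pi_0\hat e(\beta/2)\|^2-\tfrac34\|\Pi_2\hat e(\beta/2)\|^2\ \le\ R+7\delta-\tfrac34\|\Pi_2\hat e(\beta/2)\|^2 .$$
The supremum of this risk over $\B$ is at least $R$. So $\|\Pi_2\hat e(\beta/2)\|^2\le10\delta$ for some $\beta\in\B$, and by (\ref{equiv})
\begin{equation}\label{nonlin}
\|\bar e-w^T\epsilon\|^2=\|\Pi_2\bar e\|^2\le(\sqrt{10}+\sqrt2)^2\delta\le21\delta .
\end{equation}

{\it Step 3.} Inequality (\ref{a}) follows from (\ref{equiv}) and (\ref{nonlin}), as $(\sqrt2+\sqrt{21})^2\le36$. Inequality (\ref{b}) follows from (\ref{var}) and (\ref{nonlin}). Finally $\EE_\pi[e_0\mid X,Y]=0$, so the left side of (\ref{c}) is at most
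$$\int\|e_0(b)-w^T\epsilon\|^2d\pi(b)\le4\delta+21\delta .$$
\done

We record two further properties of (\ref{wdef}). The posterior mean minimizes the Bayes risk conditionally on $X$. So for every estimator $T$,
\begin{equation}\label{condrisk}
\|w(X)\|_2^2\le\EE_\pi[e_0^2\mid X]\le\EE_\pi[n(T-\beta_1^0)^2\mid X].
\end{equation}
The posterior mean also depends on the data only through $X^TX$ and $X^TY$. Hence
\begin{equation}\label{rot}
w(OX)=Ow(X)\qquad\text{for all orthogonal }O\in\R^{n\times n}.
\end{equation}

{\bf Proof of Proposition \ref{optimal}.} Put $V=R(\B)$ and $Z:=\sqrt{n/V}(\hat b_1-\beta_1^0)$. By (\ref{a}), $Z=w^T\epsilon/\sqrt V+o_2(1)$, which gives (i).

Let $f$ be the density of $Y$ given $X$ under $\pi$. Direct calculation gives
$$\frac{w^T\nabla f(Y)}{f(Y)}=-\EE_\pi[w^T\epsilon\mid X,Y],\qquad\frac{f(Y-\tau w)}{f(Y)}=\EE_\pi\bigl[e^{\tau w^T\epsilon-\tau^2\|w\|_2^2/2}\mid X,Y\bigr].$$
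The first identity and (\ref{c}) imply
\begin{equation}\label{shift}
\EE\int|f(y-\tau w)-f(y)|\,dy\le|\tau|\,\EE\int|w^T\nabla f(y)|\,dy\le5|\tau|\sqrt\delta .
\end{equation}
Take $\tau=t/\sqrt V$ and use the second identity. It shows that the posterior moment generating function of $w^T\epsilon/\sqrt V$ tends to $e^{t^2/2}$ in probability, for each $t$. Along a subsequence the convergence is almost sure for all rational $t$. The continuity theorem then shows that the posterior law of $w^T\epsilon/\sqrt V$ tends weakly to $\Nor(0,1)$ in probability. The same holds for $Z$. As $\Phi$ is continuous,
\begin{equation}\label{bvm}
\sup_t\bigl|\PP_\pi(Z\le t\mid X,Y)-\Phi(t)\bigr|\to0\quad\text{in probability.}
\end{equation}

For any $T$ we have $\sqrt{n/V}(T-\beta_1^0)=Z+U$, where $U$ is a function of the data. By (\ref{bvm}) and Anderson's lemma,
$$\PP_\pi(|Z+U|\le t)\le2\Phi(t)-1+o(1)$$
uniformly in $t\ge0$. This gives (ii). Under the assumption in (iii), $U$ is tight and $\EE_\pi e^{it(Z+U)}=e^{-t^2/2}\EE_\pi e^{itU}+o(1)$. This gives (iii). Finally, an interval of random length $2H\sqrt{V/n}$ has posterior probability at most $2\Phi(H)-1+o_\PP(1)$. By concavity, $1-\alpha\le2\Phi(\EE_\pi H)-1+o(1)$, which gives (iv). \done

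\subsection{Proofs for Section \ref{known}}

{\bf Proof of Lemma \ref{pilot}.} a) Split $\beta^0\in\B_r(s)$ according to whether $|\beta_j^0|>s^{-1/2}$. The large entries number at most $s$. The small ones have $\ell_1$-norm at most $\sqrt s$. Choose an integer $m$ with $s\ll m\ll n/\log p$. Maurey's sampling argument, which only needs the unit diagonal, gives a vector $\beta^*$ with at most $k:=\lceil s\rceil+m$ non-zero entries and $\|\beta^0-\beta^*\|_\Sigma^2\le s/m$.

Let $\hat\beta$ be the least squares estimator over $\B_0(k)$ on the first half of the sample. Let $P_S$ be the projection on the columns of $X_I$ in $S$. Comparing residual sums of squares gives
\begin{equation}\label{basic}
\|X_I(\hat\beta-\beta^*)\|_2\le2\max_{|S|\le2k}\|P_S\epsilon_I\|_2+2\|X_I(\beta^0-\beta^*)\|_2 .
\end{equation}
Put $\phi:=\inf\{\|X_Ib\|_2/\sqrt n:\ b\in\B_0(2k),\ \|b\|_\Sigma=1\}$. By (F3) and a union bound, $\PP(\phi\le t)\le p^{2k}(Ct)^{n/4}$ for $t\le1/C$. Since $k\log p=o(n)$, we get $\EE\phi^{-4}={\cal O}(1)$. By (\ref{basic}), (F2) and the Cauchy--Schwarz inequality,
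$$\EE\|\hat\beta-\beta^0\|_\Sigma^2\le C(k\log p/n+s/m)\to0 .$$

b) The remainder coming from the first half is $\sqrt n\,u^T(2X_I^TX_I/n-\Sigma)(\beta^0-\hat\beta_{II})$. Given the second half, it has mean zero and variance at most $4\|u\|_\Sigma^2\|\beta^0-\hat\beta_{II}\|_\Sigma^2$. This proves (\ref{Du}). Taking $u=\Theta_1$ gives the upper bound on $R(\B)$. The lower bound is the local asymptotic minimax bound for the one-parameter submodel $\{\tau{\rm e}_1\}$. \done

The next lemma says that the error of $\hat b_1$ is orthogonal to its difference with any competitor of the same type.

\begin{lemma}\label{orth}
In Theorem \ref{doubling}, let $\delta\to0$ and $R(\B)={\cal O}(1)$, and put $e:=w^T\epsilon$. Let $T'$ be an estimator that may use independent auxiliary variables. Suppose that $\sqrt n(T'-\beta_1^0)=e'+o_\PP(1)$, where $e'$ does not depend on $\beta^0$. Let ${\cal F}$ be generated by $X$ and some of the auxiliary variables. If, given ${\cal F}$, the pair $(e,e')$ is centred Gaussian with variances bounded in probability, then
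$${\rm Cov}(e,e'-e\mid{\cal F})\to0\quad\text{in probability.}$$
\end{lemma}

{\bf Proof.} Let $\Gamma$ be this covariance, and put $U:=\sqrt n(T'-\hat b_1)$. The variable ${\rm sign}(\Gamma)\sin U$ is a function of the data and the auxiliary variables. By (\ref{c}), $\EE_\pi[e\,{\rm sign}(\Gamma)\sin U]\to0$. As $U=e'-e+o_\PP(1)$ and $\EE e^2={\cal O}(1)$, we may replace $U$ by $e'-e$. Gaussian integration by parts gives
$$\EE[e\sin(e'-e)\mid{\cal F}]=\Gamma\exp\bigl(-{\rm Var}(e'-e\mid{\cal F})/2\bigr).$$
So $\EE\bigl[|\Gamma|\exp(-{\rm Var}(e'-e\mid{\cal F})/2)\bigr]\to0$, and the claim follows. \done

{\bf Proof of Theorem \ref{main}.} Apply Theorem \ref{doubling} with some $\delta\to0$. Inequality (\ref{condrisk}) with $T=D(\Theta_1)$, together with (\ref{Du}), shows that $\|w\|_2^2$ is uniformly integrable. We show that $w$ is asymptotically linear in $X$. For this we run $\hat b_1$ on a partly resampled design and apply Lemma \ref{orth}.

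{\it Step 1: a second data set.} Let $\tilde X$ be an independent copy of $X_{II}$, and let $\tilde\epsilon\sim\Nor(0,I_n)$ be independent of everything else. Put
$$X_I':=X_I,\qquad X_{II}':=\tfrac12X_{II}+\tfrac{\sqrt3}2\tilde X,\qquad X'':=\tfrac{\sqrt3}2X_{II}-\tfrac12\tilde X .$$
Then $X'$ has the law of $X$ and is independent of $X''$. Also $X_{II}=\frac12X_{II}'+\frac{\sqrt3}2X''$. With $\Delta:=\beta^0-\hat\beta_I$ and $\hat r:=Y_{II}-X_{II}\hat\beta_I$, define
$$Y_I':=\tfrac14Y_I+\tfrac{\sqrt{15}}4\tilde\epsilon_I,\qquad Y_{II}':=\tfrac14X_{II}'\hat\beta_I+\tfrac12\hat r+\hat\tau\tilde\epsilon_{II},$$
where
$$\hat\tau^2:=\max\Bigl\{\tfrac14,\ \tfrac34-\tfrac3{16}\bigl(2\|\hat r\|_2^2/n-1\bigr)\Bigr\}.$$
Then $Y'=X'\beta^0/4+\epsilon'$, with
\begin{equation}\label{newnoise}
\epsilon_I'=\tfrac14\epsilon_I+\tfrac{\sqrt{15}}4\tilde\epsilon_I,\qquad\epsilon_{II}'=\tfrac12\epsilon_{II}+\tfrac{\sqrt3}4X''\Delta+\hat\tau\tilde\epsilon_{II}.
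\end{equation}
Suppose for a moment that $\hat\tau^2$ is replaced by $\tau^2:=\max\{\frac14,\frac34-\frac3{16}\|\Delta\|_\Sigma^2\}$. Condition on the first half and on $\tilde\epsilon_I$. On the event $\|\Delta\|_\Sigma\le1$, the vector $\epsilon_{II}'$ is then standard normal and independent of $X_{II}'$. This event has probability tending to one. So the law of $(X',Y')$ is within total variation $o(1)$ of that of a sample with parameter $\beta^0/4\in\B$. By (\ref{a}),
\begin{equation}\label{second}
\sqrt n\bigl(\hat b_1(X',Y')-\beta_1^0/4\bigr)-w(X')^T(Y'-X'\beta^0/4)=o_\PP(1).
\end{equation}
We now return to $\hat\tau$. We have $\hat\tau^2-\tau^2={\cal O}_\PP(n^{-1/2})$. Given $(X,Y,\tilde X,\tilde\epsilon_I)$, the chi-square divergence between $\Nor(0,\hat\tau^2I_{n/2})$ and $\Nor(0,\tau^2I_{n/2})$ is therefore ${\cal O}_\PP(1)$. By contiguity, (\ref{second}) also holds for the actual data set.

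{\it Step 2: a covariance identity.} Write $w':=w(X')$. The matrix $X''$ is independent of $(X',\Delta)$, so $w_{II}'^{\,T}X''\Delta=o_\PP(1)$. Also $\hat\tau\to\sqrt3/2$ in probability. By (\ref{newnoise}) and (\ref{second}), the estimator $T':=4\hat b_1(X',Y')$ satisfies the assumptions of Lemma \ref{orth}, with ${\cal F}=\sigma(X,\tilde X)$ and
$$e'=w_I'^{\,T}\epsilon_I+2w_{II}'^{\,T}\epsilon_{II}+\sqrt{15}\,w_I'^{\,T}\tilde\epsilon_I+2\sqrt3\,w_{II}'^{\,T}\tilde\epsilon_{II}.$$
The lemma and uniform integrability give
\begin{equation}\label{identity}
\EE\bigl[w_I^Tw_I'+2w_{II}^Tw_{II}'-\|w\|_2^2\bigr]\to0 .
\end{equation}

{\it Step 3: linearity.} Let $w_{I,j}$ and $w_{II,j}$ be the Hermite components of degree $j$ in $X_{II}$, given $X_I$. By (\ref{rot}), $w_{II}$ is odd in $X_{II}$, so $w_{II,0}=0$. By (F1), relation (\ref{identity}) reads
$$\sum_{j\ge1}(1-2^{-j})\,\EE\|w_{I,j}\|_2^2+\sum_{j\ge2}(1-2^{1-j})\,\EE\|w_{II,j}\|_2^2\to0 .$$
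So, up to $o(1)$ in mean square, $w_I$ has degree $0$ in $X_{II}$ and $w_{II}$ has degree $1$ in $X_{II}$. By (\ref{rot}) the same holds with the halves exchanged. Hence $w$ is within $o(1)$ in mean square of its component of total degree one in $X$.

This component has the form $\sum_jA_jX{\rm e}_j$ with non-random $n\times n$ matrices $A_j$, and it inherits (\ref{rot}). Each $A_j$ thus commutes with all orthogonal matrices and is a multiple of the identity. We conclude that
\begin{equation}\label{wlin}
\EE\|w-X\Theta_1^\sharp/\sqrt n\|_2^2\to0
\end{equation}
for a non-random vector $\Theta_1^\sharp$.

Now (\ref{linear}) follows from (\ref{a}), and $V=R(\B)+o(1)$ follows from (\ref{b}). By Lemma \ref{pilot}, $V\ge1-o(1)$. By (\ref{wlin}), $\|w\|_2^2/V\to1$ in probability. Proposition \ref{optimal} gives efficiency. \done

{\bf Proof of Corollary \ref{all}.} a) We may decrease $K_n$ so that $K_ns=o(n/\log p)$. Let $J$ be the integer part of $\log_4K_n$. The numbers $R(\B_r(4^js))$, $0\le j\le J$, increase and are at most $\Theta_{1,1}+o(1)$. One of their increments is therefore ${\cal O}(1/J)$. Take $\bar s=4^js$ at the lower end of this increment.

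b) For every $k_n\to\infty$ that grows slowly enough, both $R(\B_r(k_ns))$ and $R(\B_r(4k_ns))$ tend to $V^*$. Theorem \ref{main} for $\B_r(k_ns)$ gives the estimator. For a given competitor $T$, choose $k_n$ still smaller, so that its convergence is uniform over $\B_r(k_ns)$. Then apply Definition \ref{eff}(iii). \done

\subsection{Proofs for Section \ref{hidden}}

{\bf Proof of Theorem \ref{duality}.} Let $u$ be correctable, with correction $\hat c$, and put $U:=\sqrt n(D(\Theta_1-u)-\hat c)$. By (\ref{Du}), under $\PP_b$ and uniformly in $b\in\B$,
$$U-(\Theta_1-u)^TX^T(Y-Xb)/\sqrt n=o_\PP(1).$$
The laws $\PP_{b+h/\sqrt n}$ are contiguous to $\PP_b$, uniformly in $b$. So the same relation holds under them. Therefore $U$ is asymptotically normal under both $\PP_\pi^0$ and $\PP_\pi^h$, with the same bounded variance. The means are $0$ and $(\Theta_1-u)^T\Sigma h$. If $h$ is hidden, the two means must merge. This gives $h_1=u^T\Sigma h+o(1)$.

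By (\ref{Du}) and (\ref{linear}), $\hat b_1-D(\Theta_1^\sharp)$ estimates $({\rm e}_1-\Sigma\Theta_1^\sharp)^T\beta^0$ with error $o_2(1)/\sqrt n$. So $\Theta_1^\sharp$ is correctable. By (\ref{wlin}), inequality (\ref{c}) holds for $X\Theta_1^\sharp/\sqrt n$ in place of $w$, with $o(1)$ on the right. Then (\ref{shift}) with $\tau=1$ shows that $\Theta_1^\sharp$ is hidden.

Taking $h=u=\Theta_1^\sharp$ gives $\Theta_{1,1}^\sharp=V+o(1)$. For general hidden $h$ and correctable $u$, the Cauchy--Schwarz inequality gives $h_1^2\le\|u\|_\Sigma^2\|h\|_\Sigma^2+o(1)$. Setting $u$ or $h$ equal to $\Theta_1^\sharp$ proves the two formulas for $V$.

If $\Theta_1$ is hidden, these formulas give $V=\Theta_{1,1}+o(1)$. Conversely, we have $\|\Theta_1-\Theta_1^\sharp\|_\Sigma^2=\Theta_{1,1}-V+o(1)$. If this tends to zero, then $\Theta_1$ is hidden along with $\Theta_1^\sharp$. \done

{\bf Proof for Example \ref{factor}.} We use the usual random-support prior, as in \citet{CCT}. Let $\kappa s\sqrt{\log p}\to\infty$. Then $\kappa^2p\to\infty$. The direction
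$$h:={\rm e}_1-\frac1{\sqrt2\,\kappa(p-1)}\sum_{j\ge2}{\rm e}_j$$
therefore has $h^T\Sigma h\to1/2$.

For $\tau$ in a fixed bounded interval, define the prior $\pi_\tau$ on $\B_0(s)$ by
$$\sqrt n\beta^0=\tau{\rm e}_1-\mu\sum_{j\in J}{\rm e}_j,\qquad\mu:=\frac{\tau}{\sqrt2\,\kappa(s-1)} .$$
Here $J$ is a uniformly random subset of $\{2,\ldots,p\}$ of size $s-1$. The mean of $\sqrt n\beta^0$ is $\tau h$, and $\mu^2=o(\log p)$.

Let $b$ and $b'$ be independent copies of $\beta^0-\tau h/\sqrt n$. Their first entries vanish and their entries sum to zero. Hence $q:=b^T\Sigma b'\le\mu^2|J\cap J'|/n$, and $|q|\le v:=b^T\Sigma b\le s\mu^2/n=o(n^{-1/2})$. By (F4), the second moment of the likelihood ratio of the mixture with respect to $\PP_{\tau h/\sqrt n}$ is
$$\EE\bigl((1-q)^2-v^2\bigr)^{-n/2}\le(1+o(1))\,\EE e^{\mu^2|J\cap J'|}\le(1+o(1))\exp\Bigl(\frac{s^2e^{\mu^2}}{p-1}\Bigr)\to1 .$$
The second inequality compares the hypergeometric law with the binomial. The limit uses $s^2\le\sqrt p$.

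So the mixtures are asymptotically equivalent to the one-parameter model $\PP_{\tau h/\sqrt n}$, whose information tends to $1/2$. Since $\sqrt n\beta_1^0=\tau$ under $\pi_\tau$, the local asymptotic minimax theorem gives $\liminf R(\B)\ge2$. Lemma \ref{pilot} gives $R(\B+\B)\le\Theta_{1,1}+o(1)\le2+o(1)$. \done

\subsection{Proof for Section \ref{unknown}}

{\bf Proof of Theorem \ref{adaptive}.} The main task is to show that
\begin{equation}\label{goal}
R_X(\B_0(2s))\le V+o_\PP(1).
\end{equation}
For this we may use an estimator that depends on $\Sigma$. But it must be accurate for all parameters simultaneously, given $X$.

Theorem \ref{main} applies to $\B_0(4s)$. Let $\tilde b_1$ be the resulting estimator and $u$ its direction, so that $\|u\|_\Sigma^2=V+o(1)$. Put
$$N:=n/2,\qquad G:=X\Sigma^{-1/2},\qquad g:=\Sigma^{1/2}\Theta_1,\qquad a:=g-\Sigma^{1/2}u .$$
Choose $L$ with $s\log p\ll L^2\ll\sqrt n$, and let
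$${\cal C}:=\{\theta\in\Sigma^{1/2}\B_0(4s):\ \|\theta\|_2\le L\}.$$
Let ${\cal E}$ be the following event. On every subspace spanned by $g$, $a$ and $4s$ columns of $\Sigma^{1/2}$, the quadratic forms $G_I^TG_I/N$ and $G_{II}^TG_{II}/N$ differ from the identity by at most $C\sqrt{s\log p/n}$ in operator norm. By (F3) and a union bound, $\PP({\cal E})\to1$. Below, $K\to\infty$ slowly enough, and $\psi(x):=K\tanh(x/K)$.

{\it Step 1: reduction to a Gaussian shift.} Let $m\in\{N,n\}$. In this step $G$ stands for one half or for the whole matrix, with $m$ rows. For $\theta\in{\cal C}$ put
$$Z:=G\theta/\sqrt m+\epsilon,\qquad y:=G^TZ/\|Z\|_2 .$$
With $d:=\theta/\sqrt m$ and $\sigma^2:=1+\|d\|_2^2$, we have $Z\sim\Nor(0,\sigma^2I_m)$. Given $Z$, the rows of $G$ are independent $\Nor(Z_id/\sigma^2,\ I_p-dd^T/\sigma^2)$.

Compare this law with the law $Q_\theta$ under which $Z\sim\Nor(0,I_m)$ and $G-Z\theta^T/\|Z\|_2$ is a standard Gaussian matrix independent of $Z$. Changing the covariances costs ${\cal O}(m\|d\|_2^4)=o(1)$ in Kullback--Leibler divergence. The conditional means differ in norm by $\|\,\|Z\|_2\,d/\sigma^2-\theta\|_2={\cal O}_\PP(L/\sqrt n)$. So the two laws are within total variation $o(1)$, uniformly over ${\cal C}$. Under $Q_\theta$, the statistic $y$ is sufficient and has law $\Nor(\theta,I_p)$.

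Next,
$$a^Ty=\frac{\sqrt m}{\|Z\|_2}\Bigl(\frac{a^TG^T\epsilon}{\sqrt m}+\frac{a^TG^TG\theta}m\Bigr).$$
On ${\cal E}$, conditionally on $G$, the factor in front is $1+{\cal O}_\PP(n^{-1/2})$. Also $a^TG^TG\theta/m=a^T\theta+{\cal O}(L\sqrt{s\log p/n})$. Hence, on ${\cal E}$, conditionally on $G$ and uniformly over ${\cal C}$,
\begin{equation}\label{ay}
a^T(y-\theta)=a^TG^T\epsilon/\sqrt m+o_\PP(1).
\end{equation}

Now take $m=n$ and $\beta^0=\Sigma^{-1/2}\theta/\sqrt n$, so that $Z=Y$. By (\ref{Du}), (\ref{linear}) and (\ref{ay}), the statistic $U:=\sqrt n(D(\Theta_1)-\tilde b_1)$ equals $a^T(y-\theta)+o_\PP(1)$. This remains true under $Q_\theta$. By sufficiency, $F_0(y):=\EE_{Q_\theta}[\psi(U)\mid y]$ does not depend on $\theta$. Put $F:=2\M F_0$. Then $|F|\le2K$ and $\|\nabla F\|_2\le2K$. Since ${\cal C}$ is star-shaped, Jensen's inequality gives, for $\xi\sim\Nor(0,I_p)$,
\begin{equation}\label{F}
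\sup_{\theta\in{\cal C}}\EE\bigl(F(\theta+\xi)-a^T\xi\bigr)^2\le4\sup_{\theta\in{\cal C}}\EE\bigl(F_0(\theta+\xi)-a^T\xi\bigr)^2\to0 .
\end{equation}

{\it Step 2: uniformity given the design.} Now let $G$ be one half of the design, so $m=N$. Put
$$\Gamma_\theta(y):=\bigl(F(y)-\psi(a^T(y-\theta))\bigr)^2,\qquad H_\theta(G):=\EE[\Gamma_\theta(y)\mid G].$$
We claim that
\begin{equation}\label{unif}
\sup_{\theta\in{\cal C}}H_\theta(G)\to0\quad\text{in probability.}
\end{equation}
By Step 1, $\sup_{\theta\in{\cal C}}\EE H_\theta(G)\to0$. Both $\Gamma_\theta$ and its gradient are bounded by $CK^2$. Write $H_\theta(G)$ as the integral of $\Gamma_\theta(G^Tz/\|z\|_2)$ against the $\Nor(G\theta/\sqrt N,I_N)$ density. Differentiating under the integral gives
$$\nabla_GH_\theta=\EE\Bigl[\frac Z{\|Z\|_2}\nabla\Gamma_\theta(y)^T\Bigm|G\Bigr]+\EE[\Gamma_\theta(y)\,\epsilon\mid G]\,\frac{\theta^T}{\sqrt N}.$$
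By Bessel's inequality, the second term has Frobenius norm at most $CK^2L/\sqrt N$. By the Cauchy--Schwarz inequality, the first has Frobenius norm at most $CK^2$ times
$$\sup_{\|x\|_2=1}\bigl(\EE[(x^TZ)^2/\|Z\|_2^2\mid G]\bigr)^{1/2}.$$
On the convex set $A_\theta:=\{G:\|G\theta\|_2\le2L\sqrt N\}$ this supremum is at most $CL/\sqrt N$. Indeed, there $\EE[(x^TZ)^4\mid G]\le CL^4$ and $\EE[\|Z\|_2^{-4}\mid G]\le C/N^2$.

So $H_\theta$ is $CK^2L/\sqrt N$-Lipschitz on $A_\theta$, and $\PP(G\notin A_\theta)\le e^{-cn}$. Extend it from $A_\theta$ to a function with the same Lipschitz constant and the same bound. By (F2), for fixed $\eta>0$ and large $n$,
$$\PP\bigl(G\in A_\theta,\ H_\theta(G)>\eta\bigr)\le\exp\bigl(-c\eta^2n/(K^4L^2)\bigr).$$
For each support, take a $1/n$-net of the corresponding ball in ${\cal C}$. Altogether these nets have at most $e^{Cs\log p}$ points. Since $K^4L^2s\log p=o(n)$, a union bound controls $H_\theta$ at all of them. On ${\cal E}$ we have $G\in A_\theta$ for all $\theta\in{\cal C}$, and $\theta\mapsto H_\theta(G)$ is $CK^2$-Lipschitz on each ball. This proves (\ref{unif}).

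{\it Step 3: proof of (\ref{goal}).} Work conditionally on $X$, on the event where ${\cal E}$ holds and the suprema in (\ref{unif}) are $o(1)$ for both halves. Let $\beta^0\in\B_0(2s)$, and let $\hat\beta_{II}$ be least squares over $\B_0(2s)$ on the second half. Put $\hat r:=Y_I-X_I\hat\beta_{II}$ and
$$T_I:=\hat\beta_{II,1}+\Theta_1^TX_I^T\hat r/N-F(y)/\sqrt N,\qquad y:=G_I^T\hat r/\|\hat r\|_2 .$$
With $\theta:=\sqrt N\Sigma^{1/2}(\beta^0-\hat\beta_{II})$ we have $\hat r=G_I\theta/\sqrt N+\epsilon_I$, and
$$\sqrt N(T_I-\beta_1^0)=g^TG_I^T\epsilon_I/\sqrt N+g^T(G_I^TG_I/N-I_p)\theta-F(y).$$
Given $X$, the vector $\theta$ is independent of $\epsilon_I$. Inequality (\ref{basic}) with $\beta^*=\beta^0$, together with ${\cal E}$ and (F2), gives $\EE[\|\theta\|_2^2\mid X]\le Cs\log p$. So the middle term has mean square ${\cal O}((s\log p)^2/n)=o(1)$. Also $K^2\PP(\theta\notin{\cal C}\mid X)\to0$. By (\ref{ay}) and (\ref{unif}), $F(y)=a^TG_I^T\epsilon_I/\sqrt N+o_2(1)$. All these bounds are conditional on $X$ and uniform in $\beta^0$.

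Let $T$ be the average of $T_I$ and its counterpart for the second half. Then, conditionally on $X$ and uniformly over $\B_0(2s)$,
$$\sqrt n(T-\beta_1^0)=u^TX^T\epsilon/\sqrt n+o_2(1).$$
Since $\|Xu\|_2^2/n=V+o_\PP(1)$, this proves (\ref{goal}).

{\it Step 4: conclusion.} Let $w$ be the vector in the proof of Theorem \ref{main} for $\B_0(s)$. By (\ref{condrisk}) and (\ref{wlin}),
$$R_X(\B_0(s))\ge\|w\|_2^2=V+o_\PP(1).$$
Together with (\ref{goal}), this gives $\delta_X\to0$ in probability. Theorem \ref{doubling} for the fixed design now gives
$$\sqrt n(\hat b_1^X-\beta_1^0)=w_X^T\epsilon+o_\PP(1),\qquad\|w_X\|_2^2=V+o_\PP(1).$$
Lemma \ref{orth} with ${\cal F}=\sigma(X)$ gives $w^T(w_X-w)=o_\PP(1)$. Therefore
$$\|w_X-w\|_2^2=\|w_X\|_2^2-\|w\|_2^2+o_\PP(1)=o_\PP(1),$$
and (\ref{wlin}) completes the proof. \done

\section{Gaussian facts and inequalities}\label{facts}

(F1) For independent standard Gaussian vectors $z$ and $z'$, the Mehler operator is
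$$\M f(z):=\EE_{z'}f(z/2+\sqrt3z'/2).$$
It multiplies the Hermite component of degree $j$ by $2^{-j}$. If $|f|\le K$, then $\|\nabla\M f\|_2\le K/\sqrt3$.

(F2) If $f$ is $\Lambda$-Lipschitz and $z$ is standard Gaussian, then $\PP(f(z)\ge\EE f(z)+t)\le e^{-t^2/(2\Lambda^2)}$. By a union bound, for fixed columns and $p\ge2$,
$$\EE\max_{|S|\le k}\|P_S\epsilon\|_2^4\le C(k\log p)^2 .$$

(F3) Let $G$ be an $m\times k$ standard Gaussian matrix with $k\le m/2$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt m$ \citep{DS}. For $t\le1/C$, the smallest one is below $t\sqrt m$ with probability at most $(Ct)^{m/2}$ \citep{CD}.

(F4) Let $(U,W)$ be centred Gaussian, with both variances equal to $v<1/2$ and covariance $q$. Then $\EE e^{UW}=((1-q)^2-v^2)^{-1/2}$. This follows from the independence of $U+W$ and $U-W$.

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2020)]{AKK}
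T.B. Armstrong, M. Koles\'ar and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.

\bibitem[Bellec and Zhang(2022)]{BZ}
P.C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. {\it Bernoulli}, 28:713--743, 2022.

\bibitem[Brown(1971)]{Brown}
L.D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem[Cai and Guo(2017)]{CG}
T.T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, 45:615--646, 2017.

\bibitem[Cai and Low(2004)]{CL}
T.T. Cai and M.G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. {\it Ann. Statist.}, 32:552--576, 2004.

\bibitem[Chen and Dongarra(2005)]{CD}
Z. Chen and J.J. Dongarra. Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.}, 27:603--620, 2005.

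\bibitem[Collier et~al.(2017)]{CCT}
O. Collier, L. Comminges and A.B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. {\it Ann. Statist.}, 45:923--958, 2017.

\bibitem[Davidson and Szarek(2001)]{DS}
K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, vol.~I, pages 317--366. North-Holland, 2001.

\bibitem[Donoho(1994)]{Donoho}
D.L. Donoho. Statistical estimation and optimal recovery. {\it Ann. Statist.}, 22:238--270, 1994.

\bibitem[H\'ajek(1970)]{H70}
J. H\'ajek. A characterization of limiting distributions of regular estimates. {\it Z. Wahrsch. Verw. Gebiete}, 14:323--330, 1970.

\bibitem[H\'ajek(1972)]{H72}
J. H\'ajek. Local asymptotic minimax and admissibility in estimation. {\it Proc. Sixth Berkeley Symp.}, 1:175--194, 1972.

\bibitem[Ibragimov and Khas'minskii(1985)]{IK}
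I.A. Ibragimov and R.Z. Khas'minskii. On nonparametric estimation of the value of a linear functional in Gaussian white noise. {\it Theory Probab. Appl.}, 29:18--32, 1985.

\bibitem[Jankov\'a and van~de Geer(2018)]{JvdG}
J. Jankov\'a and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. {\it Ann. Statist.}, 46:2336--2359, 2018.

\bibitem[Javanmard and Montanari(2014)]{JM14}
A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}, 15:2869--2909, 2014.

\bibitem[Javanmard and Montanari(2018)]{JM18}
A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. {\it Ann. Statist.}, 46:2593--2622, 2018.

\bibitem[Lehmann and Romano(2005)]{LR}
E.L. Lehmann and J.P. Romano. {\it Testing Statistical Hypotheses}, 3rd edition. Springer, 2005.

\bibitem[van~de Geer(2018)]{vdG}
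S. van de Geer. On the asymptotic variance of the debiased Lasso. arXiv:1708.07986, version of August 2018.

\bibitem[van~de Geer et~al.(2014)]{vdGBRD}
S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.}, 42:1166--1202, 2014.

\bibitem[Xie and Huang(2025)]{XH25}
J. Xie and D. Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595, 2025.

\bibitem[Xie and Huang(2026)]{XH26}
J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360, 2026.

\bibitem[Zhang and Zhang(2014)]{ZZ}
C.-H. Zhang and S.S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B}, 76:217--242, 2014.

\end{thebibliography}
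\end{document}
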